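# Sharp Generalization Analysis for Multi-Dimensional Classification with a Shared Frobenius-Bounded ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dimensional classification (MDC), an instance has $q$ class variables with $k$ classes each. A recent analysis states bounds that are logarithmic in $q$ and $k$ when each class weight vector is norm-bounded separately. We give a counterexample to these bounds and determine what can replace them for the Exact Match metric. Our models have affine class scores on top of a shared depth-$L$ ReLU network with Frobenius-bounded layers and no hidden biases. Let $\beta\ge1$ be the per-layer norm bound after inputs, class weights and margin are normalized to one. For separable distributions and constant accuracy, the sample complexity, in the worst case over $q$, $k$ and the input dimension, has a transition at $\beta=5^{5/6}$. Up to this value it is $\beta^{2L}$, within a factor $O(L^3)$. Above it, it is $\max_{r\in\mathbb N}(\beta/\sqrt r)^{rL}$, within a factor depending only on $\beta$. The lower bounds hold for every learning algorithm. The upper bounds rest on a packing inequality by which a nonlinear network has essentially no more distinguishable outputs than the best linear one. For fixed planar features and margin $\gamma\to0$, we also show that multi-class learning, multi-label learning and MDC have worst-case sample complexities $\Theta(\gamma^{-1})$, $\gamma^{-3/2+o(1)}$ and $\Theta(\gamma^{-2})$.

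## 1 Introduction

Many prediction tasks ask several multi-class questions about one object. A photograph of a vehicle, for example, may be annotated with its make, colour and body type. Multi-dimensional classification (MDC) models such a task with $q$ class variables of $k$ classes each. It contains multi-class learning ($q=1$) and multi-label learning ($k=2$). A natural architecture computes one feature vector with a deep network and attaches a linear score to each of the $qk$ classes.

Anonymous (2026) studies MDC under a separate norm bound on each class weight vector. For a depth-$L$ network with normalized layer norm $\beta$, the bounds stated there become nontrivial at about $(2\beta)^{2L}$ examples, up to logarithms of $q$ and $k$. That work leaves their optimality open. We show that they fail under the stated assumption, which leads to the following question:

*How many examples does MDC with a shared deep network need if the guarantee must hold for all $q$ and $k$? When is the product of the layer norms still the right measure of capacity?*

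There are two difficulties. *First*, vector contraction charges for every weight vector, so it gives nothing when $q$ and $k$ are unrestricted. We must instead count the feature vectors that the network can keep apart, without losing even a constant factor per layer. *Second*, a matching lower bound must hide an independent bit at each of these feature vectors, although every example reveals all $q$ labels and all of them must have a margin.

The answer involves the function
$$\kappa(\beta)=\max_{r\in\{1,2,\dots\}} r\ln\frac{\beta}{\sqrt r},\qquad \beta\ge1 .$$
Our contributions are as follows. The sample complexities concern Exact Match at constant accuracy, for distributions separable with a margin and class scores that may have biases.

- For shared Frobenius-bounded ReLU networks without hidden biases, the worst-case sample complexity grows with depth at the exact exponential rate $\max\{2\ln\beta,\kappa(\beta)\}$. The product of norms gives the correct rate if and only if $\beta\le5^{5/6}\approx3.82$.
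- A network with layer norms at most $\beta$ and arbitrary 1-Lipschitz activations maps the unit ball to a set with at most $\exp(L\kappa(\beta)+O(\beta^2))$ unit-separated points. Linear networks attain this up to the $O(\beta^2)$ term.
- For planar features and unrestricted output size, MDC is polynomially harder than both multi-class and multi-label learning.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $c_\beta,C_\beta$ depend only on $\beta$. The usual measurability conditions are assumed.

### 2.1 Multi-Dimensional Classification

Let $\mathcal X$ be the ball of radius $R_x$ in $\mathbb R^d$, let $\mathcal Y=[k]^q$ with $k\ge2$, and let $\sigma$ be the ReLU. The class $\mathcal H$ consists of the score systems
$$h^j_s(x)=\langle w^j_s,\phi(x)\rangle+b^j_s,\qquad \phi(x)=\sigma(W_L\sigma(\cdots\sigma(W_1x))),\tag{1}$$
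for $j\in[q]$ and $s\in[k]$, where $\|W_l\|_F\le B$, $\|w^j_s\|\le\Lambda$ and $b^j_s\in\mathbb R$. The widths are arbitrary. Each dimension predicts a class of highest score.

### 2.2 Related Evaluation Metrics

The Matching risk $R(h)$ is the probability that at least one of the $q$ predictions is wrong. It equals one minus the expected Exact Match. The margin of $h$ on an example is
$$m_h(x,y)=\min_{j\in[q]}\ \min_{s\ne y^j}\big(h^j_{y^j}(x)-h^j_s(x)\big).$$
For $\gamma>0$ and an i.i.d. sample $D$ of size $n$, let $\widehat R^\gamma_D(h)$ be the fraction of examples with $m_h<\gamma$. A distribution is *separable* if some $h\in\mathcal H$ has $m_h\ge\gamma$ almost surely.

By positive homogeneity, the four scale parameters matter only through
$$\beta=B(\Lambda R_x/\gamma)^{1/L}.$$
Except in Section 5, we therefore take $R_x=\Lambda=\gamma=1$ and $B=\beta\ge1$.

### 2.3 Related Complexity Measures

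**Definition 1 (Sample complexity).** For given $d,q,k$, the sample complexity is the least $n\ge1$ for which some learner has expected Matching risk at most $1/8$ on every separable distribution. The learner may be randomized and may predict outside $\mathcal H$. We write $n^*(L,\beta)$ for the supremum of this number over $d,q,k$.

**Definition 2 (Shattering).** The class shatters $x_1,\dots,x_N$ if there are label vectors $y_i(0)\ne y_i(1)$ with the following property. For every $\tau\in\{0,1\}^N$, some $h\in\mathcal H$ has $m_h(x_i,y_i(\tau_i))\ge\gamma$ for all $i$.

## 3 Lower Bounds for MDC with Shared Features

We begin with a counterexample in the setting of Anonymous (2026), where the surrogate loss is applied to the top scores $f_j=\max_s h^j_s$. We then give lower bounds for the Matching risk itself. **All proofs are in the Appendix.**

**Proposition 3.** *For every $n$ there is a distribution with $q=1$, $k=2n$ and $d=O(\ln k)$, and a fixed three-layer network with $B=\sqrt d$, such that the following holds for the loss $\max\{0,1-f_1(x)\}$. For every sample of size $n$, some bias-free scores with $\|w^1_s\|\le1$ have empirical loss $0$ and expected loss at least $1/8$.*

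**Remark 4.** Theorems 12 and 20 and Corollary 22 of Anonymous (2026) bound this gap by $\mathrm{polylog}(n)/\sqrt n$. They therefore fail under the per-vector constraint (Assumption 3) of that paper. The faulty step is in its display (12), where a supremum over $qk$ separate weight vectors is evaluated as a supremum over one vector. The example does not apply when all class weights share a single norm budget.

**Theorem 5.** *Let $L\ge1$ and $\beta\ge1$. The sample complexity of the class (1) is at least:*

1. *$\frac12\min\{q,N_r\}$, for every $q\ge1$, $r\ge1$, $d=r$ and $k\ge r+2$, where*
$$N_r=\left(\frac{(\beta/\sqrt r)^L}{r(r+2)}\right)^{r};$$
2. *$\beta^{2L}/4$, for $q=1$, $k=2$ and a suitable $d$;*
3. *$\frac12\,2^{L\beta^2/1024}$, for $q=1$ and suitable $d,k$, provided $\beta\ge16$.*

**Remark 6.** Part 1 is specific to MDC. The features form an $r$-dimensional grid, and each grid point has its own class variable. In that variable, $r+1$ classes enclose the point in a small simplex, and one more class decides the label inside it. The decision boundaries extend across the whole grid, but a congruence condition keeps them away from all grid points. The resulting bound is linear in $q$ until $q$ reaches $N_r$.

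## 4 Tight Bounds for MDC with Shared Features

This section first bounds the number of distinguishable outputs of a network. We then convert that count into a generalization bound free of $q$ and $k$, and compare it with Theorem 5.

**Lemma 7 (Packing inequality).** *Let $\psi=W_L\circ\sigma_{L-1}\circ W_{L-1}\circ\cdots\circ\sigma_1\circ W_1$, where $\|W_l\|_F\le\beta$, $\beta\ge1$, and the $\sigma_l$ are arbitrary 1-Lipschitz maps between Euclidean spaces. If $x_1,\dots,x_N$ lie in the unit ball and $\|\psi(x_i)-\psi(x_{i'})\|\ge\eta>0$ for all $i\ne i'$, then*
$$N\le2\exp\big((L-1)\kappa(\beta)+C\beta^2/\eta^2\big).$$

**Remark 8.** Let $r_\beta$ attain the maximum defining $\kappa(\beta)$. Concavity in $r$ gives $r_\beta\le\beta^2/e+1$ and $\kappa(\beta)\le\beta^2/(2e)$. For $r=r_\beta$, the linear network $W_l=(\beta/\sqrt r)I_r$ has at least $e^{L\kappa(\beta)}$ unit-separated outputs, by volume. Hence the coefficient of $L$ is optimal. The proof tracks the average of a Gaussian kernel over pairs of points. Activations can only increase this average, and a linear layer decreases it by at most a product of singular values.

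**Theorem 9.** *Let $\mathcal H$ be the class (1) with $L\ge1$ and $\beta\ge1$. For $0<\delta<1$, put $N=\exp(L\kappa(\beta)+C\beta^2)$ and*
$$\varepsilon_n=\frac4n\left(N\ln\Big(e+\frac{2en}N\Big)+CL\beta^{2L}\ln^2(en)+\ln\frac4\delta\right).$$
*For all $d,q,k$ and every distribution, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$R(h)\le\widehat R^\gamma_D(h)+\sqrt{\varepsilon_n\widehat R^\gamma_D(h)}+\varepsilon_n .$$

The first term of $\varepsilon_n$ pays for all $qk$ scores together, and the second pays for learning the network. Because these costs add, the larger one determines the rate.

**Theorem 10 (Main result).** *For the class (1) and every $L\ge1$:*

1. *If $1\le\beta\le5^{5/6}$, then $\ \beta^{2L}/4\le n^*(L,\beta)\le CL^3\beta^{2L}$.*
2. *If $\beta>5^{5/6}$, then $\kappa(\beta)>2\ln\beta$ and*
$$c_\beta\,e^{L\kappa(\beta)}\le n^*(L,\beta)\le C_\beta\,e^{L\kappa(\beta)}.$$
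3. *If $\beta\ge16$, then $\ cL\beta^2\le\ln n^*(L,\beta)\le CL\beta^2$.*

**Remark 11.** Below the threshold, a bound with no dependence on $q$ and $k$ holds, and it needs no factor $2^L$. Above the threshold, the hard instance has only $r_\beta+2$ classes per dimension and $\ln q=O(L\beta^2)$. No sample bound of the form $\beta^{2L}\,\mathrm{poly}(L,\ln q,\ln k)$ is then possible. At $\beta=10$, for example, the true rate is $\kappa(10)\approx18.39$, whereas $2\ln\beta\approx4.61$ and $2\ln(2\beta)\approx5.99$.

**Remark 12 (Scope).** Parts 1 and 3 also hold for the Hamming loss, since it is at most the Matching loss and their lower bounds use $q=1$. We do not determine the Hamming rate above the threshold. If the biases $b^j_s$ are forbidden, the upper bounds remain valid and the lower bound in part 2 becomes $c_\beta e^{L(\kappa(\beta)-1/2)}$ (Appendix A.3.3).

## 5 Generalization Bounds for Different Output Spaces

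The construction in Theorem 5(1) uses many dimensions and more than two classes. We now show, in the simplest setting, that both matter. Let $\mathcal X$ be the unit disc in $\mathbb R^2$, fix $\phi(x)=x$, and use affine scores with $\|w^j_s\|\le1$. Let $n_\gamma(q,k)$ be the sample complexity at margin $\gamma$.

**Theorem 13.** *In this planar setting, as $\gamma\to0$:*

1. *(multi-class) $\sup_k n_\gamma(1,k)=\Theta(\gamma^{-1})$;*
2. *(multi-label) $\sup_q n_\gamma(q,2)=\gamma^{-3/2+o(1)}$;*
3. *(MDC) $\sup_q n_\gamma(q,k)=\Theta(\gamma^{-2})$ for every $k\ge4$.*

**Remark 14.** Part 2 is a reduction, in both directions, to the minimal distance problem for points and lines. The exponent of that problem is due to Cohen et al. (2024) and Pohoata (2026).

**Remark 15 (Comparison with Related Work).** The closest earlier result is that of Magen & Shamir (2023), for one Frobenius-bounded layer followed by a Lipschitz function. At depth $L$, their size-independent bound is doubly exponential in $L$. **Appendix A.1 gives the details.**

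## 6 Conclusion

Separate norm bounds on the class weights do not make $q$ and $k$ free. For a shared Frobenius-bounded ReLU network with affine scores, a guarantee for Exact Match that is uniform in $q$ and $k$ still exists, and its optimal growth rate in depth is $\max\{2\ln\beta,\kappa(\beta)\}$.

Open questions include the exact rates for the Hamming loss and for bias-free scores, the factor $L^3$ below the threshold, and the planar case $k=3$.

## A Appendix

### A.1 Comparison with Related Work

For one output, Golowich et al. (2018) give sample complexity $O(L\beta^{2L})$. Combining this with $\ell_\infty$ vector contraction (Foster & Rakhlin, 2019) gives $\widetilde O(qkL\beta^{2L})$ for the class (1). Logarithmic dependence on the number of classes is known under a joint constraint on the class weights (Lei et al., 2019). Schliserman & Koren (2024) prove lower bounds for empirical risk minimizers with vector-valued linear models. Our lower bounds hold for all learners.

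Magen & Shamir (2023) show that Lipschitz functions of one layer with Frobenius norm $\beta$ have sample complexity $\exp(\widetilde\Theta(\beta^2))$. Treating the later layers as the Lipschitz function gives them $\exp(\widetilde O(\beta^{2L}))$ at depth $L$. The exponential behaviour in Theorem 10(3) at $L=1$ is thus their phenomenon. What is new here is the dependence on depth, its exact rate and the transition.

The tendency of deep Frobenius-bounded networks towards low rank is well documented (Golowich et al., 2018; Timor et al., 2023; Jacot, 2023), and Pinto et al. (2024) derive bounds from explicit rank constraints. Lemma 7 assumes no rank constraint.

Several ideas in the proofs have precedents. Products of singular values control covering numbers in smooth dynamics (Douady & Oesterlé, 1980). The Fourier positivity argument in Lemma 7 resembles the rescaling of Gaussian sums over lattices (Banaszczyk, 1993). Representing a margin classifier by a net of sample points follows Gottlieb et al. (2014), and our symmetrization follows Bartlett (1998).

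### A.2 Preliminaries

We use the following published results. Below, $g$ is a standard Gaussian vector and the $\epsilon_i$ are independent uniform signs.

**(F1)** *Sudakov minoration* (Ledoux & Talagrand, 1991). If $v_1,\dots,v_m$ have pairwise distances at least $\eta$, then $\mathbb E\max_i\langle g,v_i\rangle\ge c_0\eta\sqrt{\ln m}$, for an absolute constant $c_0>0$.

**(F2)** *Contraction* (Ledoux & Talagrand, 1991). For bounded $T\subset\mathbb R^m$, we have $\mathbb E\sup_{t\in T}\sum_i\epsilon_i|t_i|\le\mathbb E\sup_{t\in T}\sum_i\epsilon_it_i$.

**(F3)** (Golowich et al., 2018, Theorem 1). Let $\mathcal U$ be the real-valued bias-free ReLU networks with $L$ weight matrices of Frobenius norms at most $M_1,\dots,M_L$. For $\|x_i\|\le1$,
$$\mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^m\epsilon_iu(x_i)\le(\sqrt{2L\ln2}+1)\sqrt m\prod_lM_l .$$

**(F4)** (Alon et al., 2021; see also Attias & Kontorovich, 2024, Lemma 9). Let $M\ge2$ and $\mathcal C\subset\{0,1,\star\}^M$. Suppose that $\mathcal C$ realizes all binary patterns on no set of more than $v$ coordinates. Then there is a set of at most $(M+1)^{(v+1)\log_2M+2}$ binary vectors such that each member of $\mathcal C$ agrees with one of them on all its non-$\star$ coordinates.

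**(F5)** (Greenberg & Mohri, 2014). If $p>1/n$, then $\Pr(\mathrm{Bin}(n,p)\ge np)\ge1/4$.

**(F6)** (Cohen et al., 2024, Corollary 1.2; Pohoata, 2026, Theorem 1.1). Let $\Delta_{\rm PL}(m)$ be the supremum of $\min_{i\ne i'}\mathrm{dist}(p_i,\ell_{i'})$ over points $p_1,\dots,p_m\in[0,1]^2$ and lines $\ell_i\ni p_i$. Then $\Delta_{\rm PL}(m)=m^{-2/3+o(1)}$.

We also need the standard consequence of shattering.

**Lemma 16.** *If $N$ points are shattered, the sample complexity is at least $N/2$.*

*Proof.* Draw $\tau$ uniformly, and use the uniform distribution on the examples $(x_i,y_i(\tau_i))$, which is separable. With probability at least $1-n/N$, the test index $i$ does not occur in the sample. In that case $\tau_i$ is independent of everything the learner sees, so the learner errs with probability at least $1/2$. For $n\le N/2$, its expected risk is therefore at least $1/4$ for some $\tau$. ∎

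### A.3 Lower Bounds for MDC with Shared Features

#### A.3.1 Proof of Proposition 3

Let $m=\lceil8\ln k\rceil$ and $d=2m$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Greedy selection therefore gives words $c_1,\dots,c_k$ at pairwise distance at least $m/4$.

Put $x_s=(c_s,\mathbf 1-c_s)/\sqrt m$. These are nonnegative unit vectors with $\langle x_s,x_t\rangle\le3/4$ for $s\ne t$. Let $x$ be uniform on them, with a constant label. Take $W_1=W_2=W_3=I_d$, so that $\phi(x_s)=x_s$.

Set $w^1_s=x_s$ if $x_s$ occurs in the sample, and $w^1_s=0$ otherwise. Then $f_1=1$ on the sample, and $f_1\le3/4$ on the remaining points. The remaining points have probability at least $1/2$, so the expected loss is at least $1/8$. ∎

#### A.3.2 Proof of Theorem 5

In each part we construct a shattered set and apply Lemma 16.

**Part 1.** Take $W_l=(\beta/\sqrt r)I_r$ and $a=(\beta/\sqrt r)^L$, so that $\phi(x)=ax$ on the nonnegative orthant. Put
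$$\Delta=(r+2)\sqrt r,\qquad M=\Big\lfloor\frac a{r(r+2)}\Big\rfloor,\qquad x_p=\frac{\Delta}{a}\,p\quad\text{for }p\in\{0,\dots,M\}^r.$$
There are $(M+1)^r\ge N_r$ such points, and $\|x_p\|\le\Delta M\sqrt r/a\le1$. Keep $\min\{q,(M+1)^r\}$ of them and assign one dimension to each. Any remaining dimensions predict a fixed class with margin one.

In the dimension assigned to $p$, write $u=\phi(x)/\Delta-p$. Name $r+2$ of its classes $0,1,\dots,r,*$, and give them the scores
$$h_s=(r+2)u_s+s\quad(s\in[r]),\qquad h_0=-(r+2)\sum_{s=1}^ru_s,\qquad h_*=(r+2)\tau_p-1.\tag{2}$$
Their weight vectors have norms $1/\sqrt r$, $1$ and $0$, respectively. Any further classes have constant score $-1$.

At a grid point $x_{p'}$ we have $u=p'-p\in\mathbb Z^r$. The scores (2) are then integers with distinct residues modulo $r+2$, so the largest exceeds the others by at least one. There are two cases.

- If $u\ne0$, then either some $u_s\ge1$ or $\sum_su_s\le-1$. Hence $\max\{h_0,\dots,h_r\}\ge r+2>h_*$, and the winning class does not depend on $\tau$.
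- If $u=0$, then class $*$ wins when $\tau_p=1$, and class $r$ wins when $\tau_p=0$.

In both cases the winning score is positive, so the further classes do not reduce the margin below one. The label vector at $x_p$ thus depends on $\tau$ only through $\tau_p$, and it changes with $\tau_p$. The points are shattered.

**Part 2.** Let $d=\lfloor\beta^{2L}\rfloor\ge\beta^{2L}/2$, and let $x_1,\dots,x_d$ be the standard basis. Take $W_1=\beta\tau^\top/\sqrt d$, and let each later layer be the scalar $\beta$. Then $\phi(x_i)=\theta\tau_i$ with $\theta=\beta^L/\sqrt d\ge1$. The two scores $\pm(\phi-\theta/2)$ shatter the points.

**Part 3.** Use the network of part 1, and let $\rho=\sqrt{2/a}$. Let $x_1,\dots,x_N$ be a maximal $\rho$-separated subset of the nonnegative part of the unit ball. Comparing volumes gives
$$N\ge(2\rho)^{-r}=(a/8)^{r/2}.\tag{3}$$
Put $g_i(x)=\langle x_i,\phi(x)\rangle-a\|x_i\|^2/2$. For $i'\ne i$,
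$$g_i(x_i)-g_{i'}(x_i)=a\|x_i-x_{i'}\|^2/2\ge1.$$
Use $k=2N$ classes, giving the score $g_i$ to class $(i,\tau_i)$ and $g_i-1$ to class $(i,1-\tau_i)$. This shatters the points.

Finally, choose $r=\lfloor\beta^2/256\rfloor\ge\beta^2/512$. Then $a\ge16^L$, so (3) gives $N\ge2^{Lr/2}\ge2^{L\beta^2/1024}$. ∎

#### A.3.3 Scores without biases

Modify part 1 by taking $d=r+1$, $W_l=(\beta/\sqrt{r+1})I_{r+1}$ and $a=(\beta/\sqrt{r+1})^L$. Put
$$\Delta=2(r+2)\sqrt r,\qquad M=\Big\lfloor\frac{a}{8r(r+2)}\Big\rfloor,\qquad x_p=(\Delta p/a,\ 1/2).$$
Use $q=(M+1)^r$ and $k=r+2$, and define $u$ from the first $r$ features.

Suppose $M\ge1$. The weight vectors in (2) now have norm at most $1/2$, and the biases have magnitude at most $r(r+2)M+r+1\le a/4$. The last feature equals $a/2$, so each bias can be replaced by a weight of magnitude at most $1/2$.

The sample complexity is therefore at least $\frac12\big(a/(8r(r+2))\big)^r$. This is trivially true when $M=0$ as well. For $r=r_\beta$ we have $r\ln(\beta/\sqrt{r+1})\ge\kappa(\beta)-1/2$, which proves the claim in Remark 12. ∎

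### A.4 Tight Bounds for MDC with Shared Features

#### A.4.1 Proof of Lemma 7

For a finitely supported random vector $Z$ with an independent copy $Z'$, define
$$Q(Z)=\mathbb E\exp(-\|Z-Z'\|^2/2).$$

**Step 1: One linear layer.** We claim that
$$Q(WZ)\ge e^{-\kappa(\beta)}Q(Z)\qquad\text{whenever }\|W\|_F\le\beta.\tag{4}$$
Let $S$ be obtained from $(W^\top W)^{1/2}$ by replacing each eigenvalue $s$ with $\max\{1,s\}$. Then $\|Wv\|\le\|Sv\|$ and $\|S^{-1}v\|\le\|v\|$ for all $v$. If $r\ge1$ singular values of $W$ exceed one, the AM–GM inequality gives
$$\det S\le(\beta^2/r)^{r/2}\le e^{\kappa(\beta)}.$$
If none does, then $\det S=1\le e^{\kappa(\beta)}$.

Let $\varphi$ be the standard Gaussian density. The density of $\mathcal N(0,S^2)$ is $\varphi(S^{-1}\xi)/\det S$, which is at least $\varphi(\xi)/\det S$. Using the Gaussian characteristic function,
$$Q(WZ)\ge Q(SZ)=\int\big|\mathbb Ee^{\mathrm i\langle\xi,Z\rangle}\big|^2\,\frac{\varphi(S^{-1}\xi)}{\det S}\,d\xi\ \ge\ \frac1{\det S}\int\big|\mathbb Ee^{\mathrm i\langle\xi,Z\rangle}\big|^2\varphi(\xi)\,d\xi=\frac{Q(Z)}{\det S}.$$
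This proves (4).

**Step 2: The first $L-1$ layers.** Let $Z_0$ be uniform on $x_1,\dots,x_N$, and let $Z_l=\sigma_l(W_lZ_{l-1})$. Fix $t>0$. Since $\sigma_l$ does not increase distances, (4) gives
$$Q(tZ_l)\ge Q(tW_lZ_{l-1})\ge e^{-\kappa(\beta)}Q(tZ_{l-1}).$$
Also $\mathbb E\|Z_0-Z_0'\|^2\le2$, so Jensen's inequality gives $Q(tZ_0)\ge e^{-t^2}$. Hence
$$Q(tZ_{L-1})\ge\exp\big(-(L-1)\kappa(\beta)-t^2\big).\tag{5}$$

**Step 3: The last layer.** Let $z_i$ be the input to $W_L$ produced by $x_i$. Fix $i$, and list the $N$ distances $\|z_{i'}-z_i\|$ in order as $0=d_1\le\dots\le d_N$. Let $J_m$ be the indices of the first $m$ of them. The vectors $W_L(z_{i'}-z_i)$ are $\eta$-separated, so (F1) gives
$$c_0\eta\sqrt{\ln m}\le\mathbb E\max_{i'\in J_m}\langle W_L^\top g,z_{i'}-z_i\rangle\le d_m\,\mathbb E\|W_L^\top g\|\le d_m\beta .$$
Choose $t=2\beta/(c_0\eta)$. Then $e^{-t^2d_m^2/2}\le m^{-2}$, and averaging over $i$ yields
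$$Q(tZ_{L-1})\le\frac1N\sum_{m\ge1}m^{-2}\le\frac2N .$$
Comparison with (5) proves the lemma. ∎

#### A.4.2 Proof of Theorem 9

**Proof sketch.** On a double sample, we describe the well-classified examples by a net of at most $N$ centres, together with a record of which pairs are close in feature space. Neither description involves $q$ or $k$. We count the descriptions and symmetrize.

Write $\phi=\sigma\circ\psi$ and $\psi(x)=W_Lz(x)$, where $z$ denotes the first $L-1$ layers. Since $\|w^j_s-w^j_{s'}\|\le2$, we have for every $y$
$$|m_h(x,y)-m_h(x',y)|\le2\|\psi(x)-\psi(x')\|.\tag{6}$$

**Step 1: Close and distant pairs.** Let a network mark a pair $(x,x')$ with $0$ if $\|\psi(x)-\psi(x')\|\le1/4$, with $1$ if this distance is at least $1/2$, and with $\star$ otherwise. Suppose the networks realize all binary patterns on $v$ pairs $(x_i,x_i')$. Centring the distances at $3/8$ gives
$$\frac v8\le\mathbb E\sup_\psi\sum_{i=1}^v\epsilon_i\|\psi(x_i)-\psi(x_i')\|.$$

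Let $\mathcal U$ be the class of all functions $x\mapsto\langle w,z(x)\rangle$ with $\|w\|\le1$, as $z$ ranges over the admissible networks. It contains the zero function. We have $\|W_L\zeta\|=\sqrt{\pi/2}\,\mathbb E|\langle W_L^\top g,\zeta\rangle|$ for every vector $\zeta$, and $\mathbb E\|W_L^\top g\|\le\beta$. Therefore
$$\frac v8\le\sqrt{\frac\pi2}\,\beta\ \mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^v\epsilon_i|u(x_i)-u(x_i')|\le C\beta^L\sqrt{Lv}.$$
The last inequality applies (F2), and then (F3) to the points $x_i$ and $x_i'$ separately. Thus $v\le CL\beta^{2L}$.

Now fix $2n$ examples $(x_i,y_i)$. By (F4), there is a family $\mathcal P$ of maps $\chi:[2n]^2\to\{0,1\}$ with
$$\ln|\mathcal P|\le CL\beta^{2L}\ln^2(en),$$
such that the non-$\star$ marks of any network agree with some $\chi\in\mathcal P$.

**Step 2: A small family of error sets.** For $\chi\in\mathcal P$ and $I\subset[2n]$ with $|I|\le N$, define
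$$A(\chi,I)=[2n]\setminus\{i:\ y_i=y_{i'}\text{ and }\chi(i,i')=0\text{ for some }i'\in I\}.$$
There are at most $(e+2en/N)^N$ choices of $I$. By the definition of $\varepsilon_n$, the family $\mathcal A$ of these sets satisfies $|\mathcal A|\le\frac\delta4e^{n\varepsilon_n/4}$.

We claim that every $h\in\mathcal H$ has a set $A\in\mathcal A$ with
$$\{i:m_h(x_i,y_i)\le0\}\subset A\subset\{i:m_h(x_i,y_i)<1\}.\tag{7}$$
Choose $\chi$ agreeing with the network of $h$. Among the indices of margin at least one, choose a maximal set $I$ whose $\psi$-images are $1/4$-separated. Lemma 7 gives $|I|\le N$. Let $A=A(\chi,I)$.

If $i\notin A$, then some $i'\in I$ has the same label vector and is at $\psi$-distance less than $1/2$. By (6), $m_h(x_i,y_i)>0$. This proves the first inclusion.

If $m_h(x_i,y_i)\ge1$, maximality gives $i'\in I$ at distance less than $1/4$, so $\chi(i,i')=0$. By (6), $m_h(x_i,y_{i'})>0$. At most one label vector has positive margin at $x_i$, so $y_{i'}=y_i$ and $i\notin A$. This proves the second inclusion.

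**Step 3: Symmetrization.** Put $p_h=\Pr(m_h\le0)$, so that $R(h)\le p_h$. Let $E$ be the event that some $h$ satisfies
$$p_h-\widehat R^\gamma_D(h)>\sqrt{\varepsilon_np_h}.$$
Such an $h$ has $p_h>\varepsilon_n>1/n$. Draw a second sample $D'$ of size $n$. By (F5), with conditional probability at least $1/4$, the fraction of $D'$ with $m_h\le0$ is at least $p_h$.

When this happens, take $A$ from (7), and let $\alpha$ and $\alpha'$ be the fractions of $D$ and $D'$ that it contains. Then $\alpha\le\widehat R^\gamma_D(h)$ and $\alpha'\ge p_h$. The ratio $(\alpha'-\alpha)/\sqrt{\alpha'}$ increases in $\alpha'$ and decreases in $\alpha$, so
$$\alpha'-\alpha>\sqrt{\varepsilon_n\alpha'}\ge\sqrt{\varepsilon_n|A|/(2n)}.\tag{8}$$

Condition on the $2n$ examples, which fixes $\mathcal A$, and assign the members of each pair $\{i,n+i\}$ to $D$ and $D'$ at random. For fixed $A$, the quantity $n(\alpha'-\alpha)$ is a sum of at most $|A|$ independent signs. By Hoeffding's inequality, (8) has probability at most $e^{-n\varepsilon_n/4}$. Hence
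$$\Pr(E)\le4\cdot\tfrac\delta4e^{n\varepsilon_n/4}\cdot e^{-n\varepsilon_n/4}=\delta.$$

Outside $E$, every $h$ has $p_h\le\widehat R^\gamma_D(h)+\sqrt{\varepsilon_np_h}$. This implies $\sqrt{p_h}\le\sqrt{\widehat R^\gamma_D(h)}+\sqrt{\varepsilon_n}$. Substituting this back proves the theorem. ∎

#### A.4.3 Proof of Theorem 10

**The threshold.** For $r\le2$ we have $r\ln(\beta/\sqrt r)\le2\ln\beta$. For $r\ge3$,
$$r\ln(\beta/\sqrt r)>2\ln\beta\iff\ln\beta>G(r):=\frac{r\ln r}{2(r-2)}.$$
The values of $G$ at $3,4,5,6$ are approximately $1.648$, $1.386$, $1.341$ and $1.344$. Its derivative has the sign of $r-2-2\ln r$, which is positive for $r\ge6$. The minimum over integers is thus $G(5)=\frac56\ln5$. Hence $\kappa(\beta)>2\ln\beta$ exactly when $\beta>5^{5/6}$.

**Upper bounds.** On a separable distribution, return any $h$ with $\widehat R^\gamma_D(h)=0$. Take $\delta=1/16$ and $V=L\beta^{2L}$. Once $n\ge C(N+V\ln^2(eV))$, we have $\varepsilon_n\le1/16$, and Theorem 9 bounds the expected risk by $1/8$. Since $\ln(eV)\le2L\ln(e\beta)$,
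$$n^*(L,\beta)\le C\Big(e^{L\kappa(\beta)+C\beta^2}+L^3\beta^{2L}\ln^2(e\beta)\Big).$$
For $\beta\le5^{5/6}$, this is at most $CL^3\beta^{2L}$. For $\beta>5^{5/6}$, the strict inequality $\kappa(\beta)>2\ln\beta$ absorbs $L^3$ into $C_\beta$. Part 3 follows from $\kappa(\beta)\le\beta^2/(2e)$.

**Lower bounds.** Part 1 is Theorem 5(2). Part 2 is Theorem 5(1) with $r=r_\beta$ and $q=\lceil N_r\rceil$. For part 3, Theorem 5(2) gives $n^*\ge2$, so Theorem 5(3) yields $(n^*)^2\ge2n^*\ge2^{L\beta^2/1024}$. ∎

### A.5 Proof of Theorem 13

**Lower bounds.** Dividing the scores by $\gamma$ gives margin one and features $\phi(x)=ax$ with $a=1/\gamma$. We can therefore use the constructions of A.3.2 with $r=2$. The construction behind (3) shatters at least $a/8$ points with $q=1$. The construction (2) shatters at least $(a/8)^2$ points with any $k\ge4$.

For $k=2$, (F6) provides $N=\gamma^{-3/2+o(1)}$ points $x_i$ and lines $\ell_i\ni x_i$ with $\mathrm{dist}(x_{i'},\ell_i)\ge2\gamma$ for $i'\ne i$. Translate the points and lines so that the points lie in the unit disc. Let $g_i$ be the signed distance to $\ell_i$, and give dimension $i$ the two scores $0$ and $g_i+(2\tau_i-1)\gamma$. All margins are at least $\gamma$, and $\tau_i$ affects the label only at $x_i$. Lemma 16 now gives all three lower bounds.

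**Upper bounds.** Suppose a learner that ignores the order of its sample makes at most $T\ge1$ leave-one-out errors on every separable sample of size $n+1$. By exchangeability, its expected risk is at most $T/(n+1)$, so the sample complexity is $O(T)$. We bound $T$ in each case.

*Part 1.* Suppose $K$ classes occur in the sample, and choose an example $x_s$ of each class $s$. Adding the margin inequalities at $x_s$ and $x_t$ gives $\langle w_s-w_t,x_s-x_t\rangle\ge2\gamma$. Following Minty (1962), we pass to the points $w_s+x_s$, which satisfy
$$\|(w_s+x_s)-(w_t+x_t)\|^2\ge4\langle w_s-w_t,x_s-x_t\rangle\ge8\gamma.$$
They lie in a disc of radius two, so $K=O(1/\gamma)$.

The learner uses only the classes it has seen. It minimizes $\sum_s(\|w_s\|^2+b_s^2)$ subject to the norm and margin constraints, and this minimizer is unique. At most $K$ examples are alone in their class. Removing any other example leaves the $3K$ variables unchanged, and can cause an error only if the optimal value strictly decreases.

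Let $O$ be the convex set of parameters that satisfy the norm constraints and have objective value strictly below the full-sample optimum. Let $O_i$ be the part of $O$ satisfying the margin constraints of example $i$. The sets $O_i$ have empty intersection. By Helly's theorem, some at most $3K+1$ of them already have empty intersection. Every example whose removal decreases the optimum must be among these. Hence $T\le4K+1=O(1/\gamma)$.

*Part 2.* In each dimension, the learner selects by a fixed rule a pair of admissible scores separating its sample with margin $\gamma$. Suppose it errs in some dimension on the omitted point $x_i$. In that dimension, the learned and true score differences are affine functions with gradients of norm at most two. Both have the correct sign, with margin $\gamma$, at every other sample point.

Some convex combination of the two therefore vanishes at $x_i$ and has absolute value at least $\gamma$ at all other sample points. Its zero set is a line through $x_i$ at distance at least $\gamma/2$ from them. After rescaling the disc into the unit square, $T\ge2$ errors imply $\Delta_{\rm PL}(T)\ge\gamma/4$. By (F6), $T\le\gamma^{-3/2+o(1)}$.

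*Part 3.* Predict the label vector of a nearest sample point, breaking ties by a fixed rule. The margin is 2-Lipschitz in $x$, so an error at $x_i$ requires all other sample points to be at distance at least $\gamma/2$. The disc contains $O(\gamma^{-2})$ such points. ∎
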